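# A Lossless Reduction from Satisfiability to Hard-Core Sampling on Unit Ball Graphs at Every Rational Fugacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marin proved that, at any fixed fugacity, the Glauber dynamics for the hard-core model mixes in time $2^{O(n^{1-1/d})}$ on intersection graphs of $n$ balls in $\mathbb R^d$. We ask how much faster an arbitrary algorithm can be when only an approximate answer is required.

For every fixed $d\geqslant2$ and every fixed rational fugacity $\lambda>0$, we give a randomized polynomial-time reduction from 3-SAT with $N$ clauses to the hard-core model on $O(N^{d/(d-1)})$ unit balls. The formula can be decided by sampling with any constant total variation error below $1$, by estimating occupation probabilities with any nontrivial constant additive error, or by approximating the partition function within a factor $2^{cn^{1-1/d}}$. The reduction loses no logarithmic factor and needs no gap in the formula, so savings in the exponent, even logarithmic ones, transfer to 3-SAT. In the plane they also transfer to the decoding of arbitrary binary linear codes.

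For the same $d$ and $\lambda$, the construction gives an unconditional lower bound: on some unit ball graphs, the Glauber dynamics remembers $\Omega(n^{1-1/d})$ bits of its initial state for $2^{\Omega(n^{1-1/d})}$ steps.

## 1 Introduction

### 1.1 Glauber Dynamics

Let $\mathcal I(G)$ be the family of independent sets of a graph $G$. The *hard-core model* with fugacity $\lambda>0$ is the distribution
$$\pi_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{J\in\mathcal I(G)}\lambda^{|J|}.$$
A step of the *Glauber dynamics* resamples one uniformly chosen vertex conditionally on all the others. We write $\tau_{G,\lambda}$ for its mixing time. Our starting point is the following bound.

**Theorem 1 ([17]).** *Fix $d\geqslant2$ and $\lambda>0$. If $G$ is an intersection graph of $n$ balls in $\mathbb R^d$, then $\tau_{G,\lambda}=2^{O(n^{1-1/d})}$.*

The lower bounds quoted in [17] concern lattices at large fugacity [5, 20]. They match Theorem 1 for $d=2$ and have a smaller exponent for $d\geqslant3$. They come from a bottleneck between two explicit phases, which another algorithm could bypass. This leaves the following question.

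> Can some other algorithm sample from the hard-core model on ball graphs in time $2^{o(n^{1-1/d})}$?

### 1.2 Subexponential Algorithms and Lower Bounds

De Berg et al. [3] reduce 3-SAT with $N$ clauses to the maximum independent set problem on $O(N^{d/(d-1)})$ unit balls. Marin deduces that, under the Exponential Time Hypothesis (ETH), no *exact* algorithm for $Z_G(\lambda)$ improves on Theorem 1. This says nothing about approximation at fixed $\lambda$, where maximum independent sets may have negligible weight.

For approximation, Goldberg, Jerrum and McQuillan [11] proved NP-hardness on planar graphs of maximum degree four when $\lambda\geqslant312$. They also gave an approximation scheme for $\ln Z_G(\lambda)$. See [12] for recent results on planar spin systems. Cáceres, Kisfaludi-Bak and Odak [6] obtain tight lower bounds for approximate optimization on unit ball graphs under Gap-ETH.

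The work closest in aim to ours is that of Ju, Liu and Yin [14], on bounded-degree graphs just above the uniqueness threshold. They show that beating the exponent of the Glauber dynamics by a fixed power gives the same power saving for SAT, up to polylogarithmic factors.

Recent preprints announce algorithms with running time $2^{O(N/\sqrt{\log N})}$ for sparse formulas, which would refute ETH; see the account in [14, Section 1]. Like [14], we therefore state our result as a reduction and assume nothing about the complexity of SAT.

### 1.3 Throughput in Wireless Networks

In the application considered in [17], $G$ is the conflict graph of a CSMA/CA network. The throughput of an access point $v$ is then proportional to $p_v=\pi_{G,\lambda}(v\in I)$ [15], and a rough estimate is often enough. Since $0\leqslant p_v\leqslant\frac\lambda{1+\lambda}$, an additive error of $\frac{\lambda}{2(1+\lambda)}$ can be achieved without reading the graph. Our reduction applies to every smaller constant error.

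### 1.4 Contributions and Organization

We reduce from a problem more general than 3-SAT. An instance of **Coded-SAT$_d$** of *order* $\ell$ consists of:

- $N=\ell^{d-1}$ Boolean variables, split into blocks of size $\ell$;
- a binary linear code of length $\ell$ for each block;
- at most $N$ clauses with three literals each.

A *solution* satisfies every clause and assigns a codeword to every block.

**Theorem 2.** *Fix $d\geqslant2$, a rational $\lambda>0$, and $0<\varepsilon<\frac{\lambda}{2(1+\lambda)}$. There is a constant $c=c(d,\lambda)>0$ such that the following holds. Consider three tasks on $n$-vertex unit ball graphs in $\mathbb R^d$, given with their representation:*

1. *sample within total variation distance $1-\varepsilon$ of $\pi_{G,\lambda}$;*
2. *given $v$, estimate $p_v$ with additive error at most $\frac{\lambda}{2(1+\lambda)}-\varepsilon$;*
3. *approximate $Z_G(\lambda)$ within a factor $2^{cn^{1-1/d}}$.*

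*Given an oracle for any one of these tasks, Coded-SAT$_d$ can be decided in randomized polynomial time, with $O(N)$ calls on graphs with $O(N^{d/(d-1)})$ vertices. The oracles for tasks 2 and 3 may fail with probability $1/3$.*

Tasks 1 and 2 are trivial for $\varepsilon=0$. For task 3, any factor $2^{\omega(n^{1-1/d})}$ can be achieved in time $2^{o(n^{1-1/d})}$ (Proposition 1).

**Corollary 1.** *Let $d,\lambda,\varepsilon$ be as in Theorem 2, and suppose that one of the three tasks has a randomized algorithm with running time $T(n)$.*

1. *If $T(n)=2^{O(n^{1-1/d-b})}$ for some $0<b<1-1/d$, then 3-SAT with $N$ clauses can be solved in randomized time $2^{O(N^{1-b})}$.*
2. *If $T(n)=2^{o(n^{1-1/d}/\log^b n)}$ for some $b\geqslant0$, then it can be solved in randomized time $2^{o(N/\log^bN)}$.*
3. *If $d=2$ and $T(n)=2^{o(\sqrt n)}$, then the distance from a word to an arbitrary binary linear code of length $N$ can be computed in randomized time $2^{o(N)}$.*

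By item 1, the exponent $1-1/d$ is optimal among all algorithms unless 3-SAT admits a power saving; compare the hypothesis proposed in [19]. Items 2 and 3 depend on the reduction losing only a constant factor. With $b=1/2$, item 2 would improve on the announced algorithms for sparse formulas. The problem in item 3 has $\Theta(N^2)$ input bits, and we know neither a $2^{o(N)}$ algorithm for it nor a reduction to 3-SAT with $O(N)$ clauses.

Our second result is an unconditional lower bound.

**Theorem 3.** *Fix $d\geqslant2$ and a rational $\lambda>0$. There is a constant $c>0$ such that, for all large $n$, there are an $n$-vertex unit ball graph $G$ in $\mathbb R^d$, an integer $N\geqslant cn^{1-1/d}$, and disjoint sets $\mathcal S_x\subseteq\mathcal I(G)$, $x\in\{0,1\}^N$, with the following property. For every $x$, the Glauber dynamics started from a suitable state of $\mathcal S_x$ stays in $\mathcal S_x$ for $2^N$ steps with probability at least $1-2^{-N}$.*

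*The same holds for every Markov chain that has stationary distribution $\pi_{G,\lambda}$ and changes at most $cN$ vertices per step.*

In particular, Theorem 1 is tight in every dimension and at every rational fugacity. Where the lattice examples preserve one bit, these graphs preserve $\Omega(n^{1-1/d})$ bits.

The obstacle to both theorems is noise. At fixed fugacity, a gadget of constant size misbehaves with constant probability, so a long wire carries almost no information. Making every gadget reliable would increase the number of balls by an unbounded factor. We instead let gadgets fail at constant density, and add a few reliable parity checks at each scale.

Section 2 collects the tools. Section 3 creates a gap, using constraints that are linear except at $O(N)$ places. Section 4 enforces the linear constraints with unreliable cells at constant overhead. Section 5 realizes these cells exactly by unit balls. Section 6 proves the results above.

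## 2 Preliminaries

### 2.1 Graphs and Probes

Throughout, $d$ and $\lambda=q/q'$ are fixed, where $q,q'$ are positive integers, and $D=d-1$. We write $\operatorname{dist}$ for Hamming distance.

Our balls have diameter $100$ and integer centres. Several balls may share a centre. No two centres will be at distance exactly $100$, so a small perturbation makes the centres distinct without changing the graph.

A family of *probes* consists of pairwise disjoint and pairwise non-adjacent sets $U_1,\dots,U_k$ of balls, each with a common centre. For each $i$ we are also given a position at which a new ball would meet exactly the balls of $U_i$. The *pattern* of an independent set $I$ is the vector $\rho(I)\in\{0,1\}^k$ recording which probes meet $I$.

### 2.2 Codes

Let $\mathbb F=\mathbb F_{256}$. Words are multiplied coordinatewise.

**Theorem 4 ([10, 21]).** *For $m=15\cdot16^i$ with $i\geqslant1$, one can construct in polynomial time linear codes $E\subseteq E'\subseteq\mathbb F^m$ such that $E$ contains the constants, $\dim E\geqslant m/15$, every product of three words of $E$ lies in $E'$, and $E'$ has minimum distance greater than $m/2$.*

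Indeed, the $i$th field of the Garcia–Stichtenoth tower over $\mathbb F$ has genus at most $16^i$ and at least $m$ rational places besides $P_\infty$. Take the one-point codes of degrees $2\cdot16^i$ and $6\cdot16^i$.

We write $E_r$ and $E'_r$ for the $r$th tensor powers, with $E_0=E'_0=\mathbb F$. They have relative distance at least $2^{-r}$, and a product of three words of $E_r$ lies in $E'_r$. A *plane* of $[m]^r$ is obtained by fixing all but two coordinates. The next statement follows by iterating [23, Theorem 3.2].

**Theorem 5 ([23]).** *For every $r\geqslant2$ there is $\alpha_r>0$ such that, for every linear code $\mathcal C\subseteq\mathbb F^m$ of relative distance at least $1/2$ and every $w:[m]^r\to\mathbb F$,*
$$\sum_{\text{planes }\Pi}\operatorname{dist}(w|_\Pi,\mathcal C^{\otimes2})\geqslant\alpha_r\operatorname{dist}(w,\mathcal C^{\otimes r}).$$

We also need the standard decoding argument by error locators.

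**Lemma 1.** *For fixed $r$, the code $E_r$ can be decoded from $16^{-r}m^r$ errors in polynomial time.*

*Proof.* Let $r=1$ and $w=x+e$, where $x\in E$ and $e$ has weight at most $m/16<\dim E$. Some nonzero $u\in E$ vanishes on the support of $e$, and hence satisfies $uw\in E'$. Find any nonzero $u\in E$ with $uw\in E'$ by linear algebra. Then $ue\in E'$ has weight at most $m/16$, so $ue=0$. Thus $x$ agrees with $w$ on the support of $u$. These more than $m/2$ positions determine $x$.

For $r>1$, decode along the first coordinate. This goes wrong for at most a fraction $16^{-(r-1)}$ of the values of the other coordinates. Now apply induction to each slice. ∎

### 2.3 Routing

**Lemma 2 (see [1]).** *Every permutation of a finite product $X_1\times\dots\times X_D$ can be written, in polynomial time, as a product of $2D-1$ permutations, each changing only one coordinate.*

*Proof.* Let $X'=X_2\times\dots\times X_D$. For each element, join its $X'$-coordinate to that of its image. This gives an $|X_1|$-regular bipartite multigraph on two copies of $X'$. By König's theorem, it has a proper edge colouring by $X_1$. Replace the first coordinate of each element by its colour, route within all slices simultaneously by induction, and finally correct the first coordinate. ∎

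## 3 From Formulas to Arrays

An *array* of side $L$ has the set of *sites* $\Omega=[L]^D$ and an alphabet $\Sigma=\mathbb F_2^\kappa$. It specifies a set $R_a\subseteq\Sigma$ for each site $a$, and an $\mathbb F_2$-linear code $\mathcal C_\Lambda\subseteq\Sigma^\Lambda$ for each axis-parallel line $\Lambda$. For $y\in\Sigma^\Omega$, let
$$\operatorname{cost}(y)=|\{a:y_a\notin R_a\}|+\sum_\Lambda\operatorname{dist}(y|_\Lambda,\mathcal C_\Lambda).$$
Changing one site changes the cost by at most $d$.

The next lemma uses tensor products of algebraic geometry codes, following the constant-rate PCPs of Ben-Sasson et al. [2]. Obtaining a gap of linear size by allowing dense linear constraints also appears in [4].

**Lemma 3.** *There are $\kappa$ and $\delta>0$, depending only on $d$, such that the following holds. From an instance $\Phi$ of Coded-SAT$_d$ of order $\ell$, one can compute in polynomial time an array of side $L=\Theta(\ell)$. There is also a polynomial-time map $\operatorname{dec}$, sending each $y\in\Sigma^\Omega$ to a solution of $\Phi$ or to $\bot$, such that:*

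1. *every solution equals $\operatorname{dec}(y)$ for some $y$ of cost $0$;*
2. *if $\operatorname{dec}(y)=\bot$, then $\operatorname{cost}(y)>\delta N$;*
3. *if $y$ and $y'$ decode to different solutions, then $\operatorname{dist}(y,y')\geqslant\delta N$.*

*Proof.* Take the least $i\geqslant1$ with $256^i\geqslant\ell$ in Theorem 4, and let $L=m^2$. Identify $[L]$ with $[m]^2$, so that $\Omega=[L]^D=[m]^{2D}$. *Lines* refer to the first description and *planes* to the second, so every line is a plane. Since $\dim E_2\geqslant\ell$, there is a set $H\subseteq[L]$ of size $\ell$ such that the restriction $E_2\to\mathbb F^H$ has a linear right inverse $\iota$.

**Equations on $H^D$.** Index the variables by $H^D$ so that the blocks lie along the first direction. After adding tautologies, index the clauses by $H^D$ too. Let $f_0(a)\in\mathbb F$ stand for the value of variable $a$. Let $f_1(a),f_2(a),f_3(a)$ stand for the values of the variables of clause $a$, and let $s_j(a)\in\{0,1\}$ be the value that makes its $j$th literal true. We require
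$$f_0^2+f_0=0,\qquad(f_1+s_1)(f_2+s_2)(f_3+s_3)=0.\tag{1}$$

Entries that represent the same variable must be equal. This says that $(f_0,\dots,f_3)$ is invariant under a permutation of $(\{0,1,2,3\}\times H)\times H^{D-1}$. Factor it by Lemma 2 and add tables for the intermediate stages. Every equality now involves a single line, and so does every parity check of a block.

Collect all tables into $f:H^D\to\mathbb F^k$, where $k=O_d(1)$. Let $H_{i,b}$ be the set of points whose $i$th coordinate lies in $H$ and whose other coordinates are $b$. The linear conditions take the form
$$A_{i,b}\,f|_{H_{i,b}}=0\qquad(i\in[D],\ b\in H^{D-1}),\tag{2}$$
with square matrices $A_{i,b}$ of order $k\ell$. The tables $f_0$ of the solutions of (1) and (2) are exactly the solutions of $\Phi$.

**Encoding.** Using $\iota$, extend each $s_j$ to a word of $E_{2D}$, and each entry of $b\mapsto A_{i,b}$ to a word of $E_{2D-2}$. Consider vector-valued tables $f$, $g=(g^{(0)},\dots,g^{(D)})$ and $h_1,\dots,h_D$ on $\Omega$, subject to the following conditions.

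- (a) On every plane, each component of $f$ lies in $E_2$, and each component of $g,h_1,\dots,h_D$ lies in $E'_2$.
- (b) For all $i\in[D]$ and $b\in[L]^{D-1}$, we have $g^{(i)}|_{H_{i,b}}=A_{i,b}f|_{H_{i,b}}$ and $h_i|_{H_{i,b}}=0$.
- (c) At every site, $g^{(0)}$ is the pair of left-hand sides of (1), and $g=h_1+\dots+h_D$.

These conditions imply that $g$ vanishes on $H^D$, and hence that (1) and (2) hold there.

Conversely, take a solution of (1) and (2) and extend it to $E_{2D}$. Define $g^{(0)}$ by (c). Define $g^{(i)}$ by (b), extending it in direction $i$ by $\iota$. All components of $g$ lie in $E'_{2D}$ and vanish on $H^D$. Expand the $D$th tensor power of
$$E'_2=\iota(\mathbb F^H)\oplus\{w\in E'_2:w|_H=0\}.$$
The part of $g$ in $\iota(\mathbb F^H)^{\otimes D}$ is zero. Every other part vanishes, for some $i$, wherever the $i$th coordinate lies in $H$. Grouping these parts gives $h_1,\dots,h_D$.

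**Robustness.** For a plane $\Pi$, let $\mathcal B_\Pi$ be the linear space of tuples of tables on $\Pi$ that satisfy (a), and also (b) when $\Pi$ is a line. Suppose that a tuple $y$ of tables violates (c) at no more than $\epsilon L^D$ sites, and that
$$\sum_\Pi\operatorname{dist}(y|_\Pi,\mathcal B_\Pi)\leqslant\epsilon L^D.\tag{3}$$
By Theorem 5, $y$ is within distance $O(\epsilon L^D)$ of a tuple $\hat y$ whose $f$-components lie in $E_{2D}$ and whose other components lie in $E'_{2D}$. Thus (3) holds for $\hat y$ with $O(\epsilon)$ in place of $\epsilon$. For $\hat y$, each nonzero term of the sum is at least $L/4$, by the distance of $E'_2$.

It follows that $\hat y$ violates (b) on a fraction $O(\epsilon)$ of the lines, and (c) on a fraction $O(\epsilon)$ of the sites. For each scalar equation in (b), the difference of the two sides, as a function of $b$, is a word of $E'_{2D-2}$. For each scalar equation in (c), it is a word of $E'_{2D}$. If $\epsilon$ is small enough in terms of $d$, all these words are zero. Then $\hat y$ satisfies (a)–(c), and its table $f_0$ restricts to a solution of $\Phi$.

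**The array.** For each of the $\binom{2D}2$ parallel classes of planes, choose a permutation of $\Omega$ mapping these planes onto the lines in direction $1$. Factor it by Lemma 2, and add a copy of all tables after each factor. Require consecutive copies to agree under the corresponding factor, and the last copy to satisfy $\mathcal B_\Pi$ on the image of $\Pi$.

All these requirements are linear conditions on single lines, and they define the codes $\mathcal C_\Lambda$. Condition (c) defines the sets $R_a$. Each site holds $\kappa=O_d(1)$ bits.

For each factor, consecutive copies disagree in at most $2\operatorname{cost}(y)$ places. Each parallel class therefore contributes at most $4D\operatorname{cost}(y)$ to the sum in (3).

To compute $\operatorname{dec}(y)$, use Lemma 1 to look for a word of $E_{2D}$ within distance $16^{-2D}L^D$ of the table $f_0$. Output its restriction to $H^D$ if the word exists and this restriction is a solution. Otherwise output $\bot$. Property 1 follows from the encoding. For small $\delta$, property 2 follows from robustness and $N\leqslant L^D$, and property 3 follows from the distance of $E_{2D}$. ∎

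## 4 Fault-Tolerant Networks

A *network* is a finite set of unit cubes of the integer lattice, called *cells*. Each face carries a bounded number of bits, shared by the cells on its two sides. Each cell has a relation on the bits of its faces, and an integer *level* $j\geqslant0$. A cell is *linear* if its relation is a subspace over $\mathbb F_2$. The *price* of a network is the sum of $2^{j/2}$ over its cells.

Under *noise $\theta$*, cells fail independently, a cell of level $j$ with probability $\theta4^{-j}$. An assignment to some of the bits *survives* if it has an extension satisfying every cell that has not failed. This event is increasing in the set of failed cells.

### 4.1 Enforcing a Linear Code in the Plane

The next lemma is the main step of the paper. Removing errors scale by scale is an idea from Gács's reliable cellular automata [9]. Here it is enough to detect errors, and random parity checks do this.

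**Lemma 4.** *For all integers $\kappa,K\geqslant1$ there is $\theta>0$ such that the following holds. For every $L$ there is a planar square of cells, with levels, of price $O(L^2)$. It has at most $\kappa$ bits per face, and $L$ marked faces on one side, each carrying a symbol of $\Sigma=\mathbb F_2^\kappa$.*

*Given an $\mathbb F_2$-linear code $\mathcal C\subseteq\Sigma^L$, one can sample linear relations for the cells in polynomial time so that:*

1. *every $y\in\mathcal C$ on the marked faces extends to an assignment satisfying all cells;*
2. *every $y\in\Sigma^L$ survives with probability at most $2^{-K\operatorname{dist}(y,\mathcal C)}$, over the relations and noise $\theta$.*

*Proof.* Let $M=2^k$ be the least power of two with $M\geqslant(K+\kappa+3)L$. Choose $A_1,\dots,A_M$ independently and uniformly in $\mathcal C^\perp$, and pad them with $A_{i,s}=0$ for $L<s\leqslant M$.

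**The gates.** Consider an $M\times M$ grid of gates. Gate $(i,s)$ has symbols $x_{i-1,s}$ and $x_{i,s}$ above and below it, and bits $u_{i,s-1}$ and $u_{i,s}$ on its left and right. Its equations are
$$x_{i,s}=x_{i-1,s},\qquad u_{i,s}=u_{i,s-1}+\langle A_{i,s},x_{i-1,s}\rangle,$$
in which $u_{i,0}$ and $u_{i,M}$ are replaced by $0$. The input is $y=(x_{0,s})_{s\leqslant L}$. Every $y\in\mathcal C$ extends to a solution.

The *error* of a gate is the difference of the two sides of its equations, an element of $\mathbb F_2^{\kappa+1}$. For a dyadic square $B$ of gates and $F\subseteq B$, let $V_B(F)$ be the space of assignments to the boundary variables of $B$ that extend inside $B$ with errors only in $F$. By linearity,
$$\dim V_B(F)/V_B(\emptyset)\leqslant(\kappa+1)|F|.\tag{4}$$

Put $b_j=6j(j+1)$ and $r_j=(\kappa+1)b_j+6$. For every dyadic square $B$ of side $2^j\geqslant2$, choose $r_j$ independent uniform linear forms on its boundary variables, among those vanishing on $V_B(\emptyset)$. These are the *checks* of $B$.

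**The layout.** A single gate is a cell of level $0$. To lay out a square $B$ of side $2^j$, put the layouts of its four quarters side by side. Surround them with $r_j$ concentric rings of cells of level $j$, which form the *frame* of $B$.

Each boundary variable is copied straight outwards through the frame. Each ring evaluates one check on the values crossing it, by passing a running sum from cell to cell. The sum is required to start and end at $0$. Note that a frame cell is crossed by at most one boundary variable. The marked faces are the outermost copies of the input.

Every solution of the gates satisfies all checks, which proves property 1.

The side $S_j$ of the layout satisfies $S_j=2S_{j-1}+2r_j$, so $S_j=O_\kappa(2^j)$. A frame of level $j$ has $n_j=O_\kappa(j^22^j)$ cells. The price is therefore
$$4^k+\sum_{j=1}^k4^{k-j}\,n_j\,2^{j/2}=O(4^k)=O(L^2).$$

**Unresolved faults.** For each dyadic square $B$ we define a random set $F_B\subseteq B$ with the following property.

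> (∗) In every assignment satisfying the non-failed cells of the layout of $B$, the outermost boundary values lie in $V_B(F_B)$.

For a single gate, let $F_B=B$ if its cell fails and $F_B=\emptyset$ otherwise. For $B$ of side $2^j$, let $F'$ be the union of the sets of its four quarters, and let $X$ be the number of failed frame cells. By induction, the values on the inner side of the frame lie in $V_B(F')$.

- If $X\geqslant1$, obtain $F_B$ from $F'$ by adding the gate incident with each boundary variable that crosses a failed frame cell. Changing such a variable changes the error of that gate only. Hence (∗) holds, and $|F_B|\leqslant|F'|+X$.
- If $X=0$ and $|F'|>b_j$, let $F_B=F'$.
- Suppose that $X=0$ and $|F'|\leqslant b_j$. Condition on $A=(A_i)$, the failures, and all random choices in smaller squares. By (4) and a union bound, with some probability $P\geqslant63/64$ the common kernel of the checks within $V_B(F')$ is $V_B(\emptyset)$. If this happens, and an auxiliary coin with success probability $63/(64P)$ succeeds, let $F_B=\emptyset$. Otherwise let $F_B=F'$. The frame is intact, so (∗) holds.

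In the last case, the set is cleared with conditional probability exactly $63/64$. By induction, the conditional law of $F_B$ given $A$ does not depend on $A$. Thus $F_B$ is independent of $A$. Moreover, the sets of the four quarters and the failures in the frame are mutually independent.

**Claim.** *Let $z=2^{K+2}$ and $z_j=2^{1/(j+1)}z$. If $\theta$ is small enough in terms of $\kappa$ and $K$, then $\mathbb E[z_j^{|F_B|}]\leqslant2$ for every square $B$ of side $2^j$.*

*Proof of the claim.* For $j=0$, the expectation is at most $1+2z\theta$. Let $j\geqslant1$. Induction gives $\mathbb E[z_{j-1}^{|F'|}]\leqslant16$. We have $(z_j/z_{j-1})^{b_j}=1/64$. Since $n_j4^{-j}$ is bounded, a small $\theta$ ensures that, for all $j$,
$$\mathbb E[z_j^X\mathbf 1_{X\geqslant1}]\leqslant(1+2z\theta4^{-j})^{n_j}-1\leqslant\frac1{64}.$$
The first case, the second case, and the uncleared part of the third case thus contribute at most $16/64$ each. The cleared part contributes at most $1$. ∎

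**Survival.** Let $h=\operatorname{dist}(y,\mathcal C)\geqslant1$, and let $F$ be the set associated with the whole grid. By the claim, $\Pr(|F|\geqslant h)\leqslant2z^{-h}$.

Condition on a value of $F$ with $|F|<h$. This does not change the law of $A$. If $y$ survives, then by (∗) the gates have an assignment with input $y$ and errors only in $F$. There are at most $2^{(\kappa+1)L}$ choices for these errors. Fix one.

The word $y^{(i)}=(x_{i-1,s})_{s\leqslant L}$ entering row $i$ is then determined by $y$ and the errors. It differs from $y$ in fewer than $h$ positions, so $y^{(i)}\notin\mathcal C$. Summing the equations along row $i$ prescribes the value of $\langle A_i,y^{(i)}\rangle$. These $M$ inner products are independent uniform bits. Hence $y$ survives with probability at most
$$2z^{-h}+2^{(\kappa+1)L-M}\leqslant3z^{-h}\leqslant2^{-Kh}.\qquad∎$$

### 4.2 Enforcing an Array

**Lemma 5.** *For all integers $\kappa,K\geqslant1$ there is $\theta>0$ such that, given an array of side $L$ over $\mathbb F_2^\kappa$, one can sample in polynomial time a $d$-dimensional network of price $O(L^d)$, with at most $d\kappa$ bits per face and the following properties.*

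1. *Each site $a$ has a* site cell *of level $0$, whose only bits form a symbol $y_a$. All other cells are linear.*
2. *Every $y$ of cost $0$ extends to an assignment satisfying all cells.*
3. *Every $y$ survives with probability at most $2^{-K\operatorname{cost}(y)}$, over the network and noise $\theta$.*

*Proof.* Apply Lemma 4 with $dK$ in place of $K$, and take $\theta\leqslant2^{-dK}$. Let $S$ be the side of the square, and let $\xi_1,\dots,\xi_L\in[S]$ be the positions of its marked faces. Put the site cell of $a$ at $(\xi_{a_1},\dots,\xi_{a_D},0)$, with relation $y_a\in R_a$.

For a line $\Lambda$ in direction $i$, place an independent square for $\mathcal C_\Lambda$ above the site cells of $\Lambda$, with its $i$th and last coordinates ranging over $[S]$. Identify its marked symbols with $(y_a)_{a\in\Lambda}$, and keep its other bits private.

Squares of the same direction are disjoint. A cell lying in several squares receives the conjunction of their relations and the largest of their levels. There are $DL^{D-1}$ squares, so the price is $O(L^d)$. Properties 1 and 2 are immediate.

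The cost of $y$ is a sum of $d$ terms, one for the sites and one for each direction. One of them is at least $\operatorname{cost}(y)/d$. If it is the site term, survival requires that many specified site cells to fail. Otherwise, $y$ must survive in all squares of one direction. These events are independent, and raising levels only makes them less likely. Property 3 follows in both cases. ∎

## 5 Exact Realization by Unit Balls

A *grid system* has Boolean variables at even points of $\mathbb Z^d$ and constraints at odd points. Each constraint involves one, two or three variables, located at adjacent lattice points. Each variable occurs in at most three constraints.

### 5.1 From Cells to Grid Systems

**Lemma 6.** *Fix $t\geqslant1$ and a bound on the number of bits per face. After scaling by a constant, every cell can be replaced by a grid system of bounded size, its* gadget. *Each bit is represented by $4t+1$ variables on its face, its* copies. *Each copy occurs in one constraint of the gadget, and everything else lies in the interior of the cell. Moreover:*

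1. *every tuple of the relation, repeated on the copies, extends to a solution of the gadget;*
2. *if at most $t$ constraints are violated, the majority values of the copies satisfy the relation;*
3. *the gadget of a linear cell consists of homogeneous linear equations.*

*Proof.* Let $R$ be the relation, and let $x^1,\dots,x^{4t+1}$ be the copies of the tuple of bits. Express each requirement $x^i\in R$, and each requirement $x^i=x^j$ with $j>i$, by constraints of arity at most three with private auxiliary variables. Use homogeneous linear equations when $R$ is linear. Give these constraints, their auxiliary variables, and the variables of $x^i$ the colour $i$.

Replace each variable by a path of clones joined by equalities of its colour, with one clone per occurrence. For a copy, add one more clone at the end of the path, to be placed on the face. If no constraint of colour $i$ or $j$ is violated, then the values on the faces satisfy $x^i=x^j\in R$.

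Draw the incidence graph inside the cell, with the copies at prescribed, well separated positions. Each edge is a wire leading to a constraint. If $d\geqslant3$, no crossings are needed. If $d=2$, replace each crossing of wires with values $u,v$ by the usual planar crossover [18]:
$$w=u+v,\qquad u'=w+v,\qquad v'=w+u.$$
The resulting graph has maximum degree three and no crossings. In a fine enough grid, it can be drawn with variables at even points, constraints at odd points, and edges as internally disjoint lattice paths. Fill these paths alternately with equalities and new variables. There are finitely many relations, so one scale suffices for all of them.

Properties 1 and 3 hold by construction. Each new constraint belongs to at most two wires. Hence, if at most $t$ constraints of the drawing are violated, at most $2t$ coloured constraints are violated. At least $2t+1$ colours are then intact, which gives property 2. ∎

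### 5.2 From Grid Systems to Balls

Recall that $\lambda=q/q'$. Give each constraint $e$ a *strength* $Q_e\geqslant100$ that is a multiple of $2q$, and put
$$\eta_e=1-\Big(\frac{Q_e}{1+Q_e}\Big)^7,\qquad\text{so that}\qquad\frac1{1+Q_e}\leqslant\eta_e\leqslant\frac7{Q_e}.$$
The weight $\operatorname{wt}(\sigma)$ of an assignment $\sigma$ is the product of $\eta_e$ over the constraints it violates. Some unary constraints that are always satisfied may be designated as *dummy*. For a dummy $e$, we write $\sigma_e$ for the value of its variable.

These weights must be reproduced exactly. A small constant error in each of $\ell^d$ gadgets could outweigh our gap, which is only $2^{\Theta(\ell^{d-1})}$. We use a change of basis on the edges, as in Valiant's holographic reductions [22].

**Lemma 7.** *There is an absolute integer constant $a_0\geqslant1$ such that the following holds. From a grid system with strengths, one can compute a unit ball graph $G$ with $O(\sum_eQ_e^{a_0})$ vertices, a rational $\zeta>0$, and a probe for each dummy constraint, such that for every pattern $\rho$,*
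$$\sum_{I:\,\rho(I)=\rho}\lambda^{|I|}=\zeta\sum_\sigma\operatorname{wt}(\sigma)\prod_{e\text{ dummy}}P_e(\sigma_e,\rho_e).\tag{5}$$
*Here $P_e$ is a stochastic $2\times2$ matrix with off-diagonal entries at most $Q_e^{-2}$. The running time is polynomial in the size of the system and in $\sum_eQ_e$.*

*Proof.* Scale the lattice by $198$. For every incidence between a variable and a constraint, put a set of balls at the midpoint of the corresponding lattice edge. We call this set a *port*. Distinct ports are at distance at least $99\sqrt2>100$. The *state* of a port is $1$ if it meets the independent set, and $0$ otherwise.

For $r\leqslant3$, call $T:\{0,1\}^r\to\mathbb Z_{>0}$ *admissible* if all its values are $1$ modulo $q$, and changing an argument from $0$ to $1$ divides the value by at least $3$.

**Claim.** *Let $T$ be an admissible function of the states of the ports at a lattice point. One can place a clique of at most $T(0)/\lambda$ balls, with centres within distance $20$ of the point, whose partition function given the states $u$ is $T(u)$.*

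*Proof of the claim.* Write $T(u)=\sum_{J\subseteq[r]}m_J\prod_{i\in J}(1-u_i)$. If $T_J$ is the value of $T$ at the vector with zero set $J$, then
$$m_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}T_{J'}.$$
The ratio condition and $r\leqslant3$ give $m_J\geqslant0$. The congruences give $q\mid m_J$ for $J\ne\emptyset$, and $q\mid m_\emptyset-1$.

For $J\neq\emptyset$, put $m_J/\lambda$ balls at a position adjacent to exactly the ports of $J$. Put $(m_\emptyset-1)/\lambda$ balls at a position adjacent to no port. These numbers are nonnegative integers, and the conditional partition function is $T(u)$.

It remains to find the positions. Take the lattice point as the origin. If the ports lie in a coordinate plane, we may assume that they are among $(99,0)$, $(0,99)$ and $(-99,0)$, numbered $1,2,3$. The following positions work, since $99^2+10^2<100^2<99^2+20^2$.

| $J$ | $\emptyset$ | $1$ | $2$ | $3$ | $12$ | $23$ | $13$ | $123$ |
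|---|---|---|---|---|---|---|---|---|
| position | $(0,-20)$ | $(20,0)$ | $(0,20)$ | $(-20,0)$ | $(10,0)$ | $(-10,0)$ | $(0,-10)$ | $(0,0)$ |

Otherwise the ports are $99e_1,99e_2,99e_3$, with $e_1,e_2,e_3$ orthonormal. We then use the position $10\sum_{i\in J}e_i-10\sum_{i\notin J}e_i$. ∎

Cliques at different lattice points are non-adjacent, and each clique is adjacent only to its own ports.

**The change of basis.** For a constraint $e$ of strength $Q$, let
$$P_e=\begin{pmatrix}\frac{1+Q^3}{1+Q+Q^3}&\frac{Q}{1+Q+Q^3}\\[4pt]\frac{1}{1+Q+Q^2}&\frac{Q+Q^2}{1+Q+Q^2}\end{pmatrix},\qquad\psi_e=Q(1+Q^2).$$
Let $\phi_e=1$ if $e$ is dummy, and $\phi_e=1+Q^2$ otherwise. Each port of $e$ receives $\phi_e\psi_e/\lambda$ balls.

Let $r$ be the arity of $e$. Let $g_e:\{0,1\}^r\to\{\eta_e,1\}$ be its weight function, and put $f_e=(P_e^{-1})^{\otimes r}g_e$. For constraints $e$ and variables $v$, define
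$$T_e(u)=f_e(u)\,\phi_e^{-|u|},\qquad T_v(u)=\frac12\sum_{s\in\{0,1\}}\prod_{e\ni v}P_e(s,u_e)\,\psi_e^{-u_e}.$$
If $e$ is dummy, then $T_e=1$ and we put no ball at its lattice point. Its port is a probe, and this vacant point is the position for the new ball.

We show that all the other functions have admissible multiples. Call a rational function of $Q$ *normal* if it is a quotient of integer polynomials with constant term $1$, and the denominator has nonnegative coefficients.

*Constraints.* Each entry of $P_e^{-1}$ is an integer polynomial divided by $Q^2(1+Q^2+Q^3)$. This matrix fixes the constant vector. Also, $1-g_e$ is $Q^7/(1+Q)^7$ times an indicator function. Since $7>2r$, every $f_e(u)$ is normal, and so is every $T_e(u)$. Multiplying by the product of the denominators gives integers that are $1$ modulo $Q$.

In the maximum row sum norm, $\|P_e^{\otimes r}-\mathrm{Id}\|\leqslant6Q^{-2}$. Hence $|f_e-g_e|\leqslant7Q^{-2}$ pointwise, and $1/(2Q)\leqslant f_e\leqslant2$. Since $\phi_e\geqslant12Q$, the ratio condition holds.

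*Variables.* Each factor $P_e(s,u_e)\psi_e^{-u_e}$ is positive and normal in $Q_e$. Changing $u_e$ from $0$ to $1$ divides it by at least $(1+Q_e^2)/(1+Q_e)\geqslant3$. After multiplication by the product of all denominators, both terms of the sum are integers that are $1$ modulo $2q$. Their average is therefore $1$ modulo $q$.

All the polynomials involved have bounded degrees and coefficients. Applying the claim at every variable and every non-dummy constraint gives the stated number of balls.

**The identity.** Let $u=(u_{v,e})$ be a vector of port states. The powers of $\phi_e$ and $\psi_e$ cancel against the weights of the ports. The independent sets with states $u$ thus have total weight
$$\zeta\sum_\sigma\prod_e\Big(f_e\big((u_{v,e})_{v\in e}\big)\prod_{v\in e}P_e(\sigma_v,u_{v,e})\Big),$$
where $\zeta$ collects the multipliers and the factors $1/2$. Summing over the ports of a non-dummy constraint $e$ turns its factor into $g_e(\sigma)$. This proves (5). ∎

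## 6 Lower Bounds for the Hard-Core Model

### 6.1 The Encoding Theorem

**Theorem 6.** *Fix $d\geqslant2$ and a rational $\lambda>0$. There is $C=C(d)$ such that, for every constant $K\geqslant1$, a randomized polynomial-time algorithm maps an instance $\Phi$ of Coded-SAT$_d$ of order $\ell$ to:*

- *unit ball graphs $G$ and $G_0$ in $\mathbb R^d$ with $O(\ell^d)$ vertices, and a rational $\gamma>0$;*
- *at most $CN$ probes of $G$, and a polynomial-time map decoding each pattern to a solution of $\Phi$ or to $\bot$.*

*Let $Z_{\rm ref}=\gamma Z_{G_0}(\lambda)$. Let $Z_x$ be the total weight of the independent sets of $G$ whose pattern decodes to $x$. Then:*

1. *$Z_G(\lambda)\leqslant Z_{\rm ref}$, and $Z_x\geqslant2^{-CN}Z_{\rm ref}$ for every solution $x$;*
2. *$\mathbb E[Z_\bot/Z_{\rm ref}]\leqslant2^{-KN}$;*
3. *patterns that decode to different solutions differ on at least $N/C$ probes.*

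*Proof.* Apply Lemma 3, then Lemma 5 with a constant $K_1$ to be chosen, and then Lemma 6 with $t=4a_0$. Adjacent gadgets share the copies on their common face.

Let $Y$ be the set of all variables in the gadgets of the site cells. We have $|Y|\leqslant C_1N$, where $C_1$ depends only on $d$, and in particular not on $K_1$. Choose $K_1\geqslant(K+2C_1)/\delta$, and let $\theta$ be given by Lemma 5.

Let $\Gamma$ bound the number of constraints in a gadget. Choose a multiple $Q_0\geqslant100$ of $2q$ such that
$$(14\Gamma/Q_0)^t\leqslant\theta\qquad\text{and}\qquad Q_0^2\geqslant2^{dK_1}.$$
In a cell of level $j$, give all constraints the strength $Q_j=Q_0\lceil4^{j/t}\rceil$. Attach a dummy constraint of strength $Q_0$ to every copy of every bit of every $y_a$, using a free adjacent point of its face.

Let $G$ and $\zeta$ be given by Lemma 7. Since $Q_j^{a_0}=O(2^{j/2})$, the number of vertices is at most a constant times the price of the network, which is $O(\ell^d)$. Let $G_0$ and $\zeta_0$ be obtained in the same way after deleting the constraints of the site gadgets, keeping all variables. Put $\gamma=\zeta/\zeta_0$.

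A pattern $\rho$ defines $y(\rho)\in\Sigma^\Omega$ by taking majorities, and we decode it to $\operatorname{dec}(y(\rho))$. Property 3 follows from Lemma 3 if $C\geqslant1/\delta$.

An assignment $\omega\in\{0,1\}^Y$ defines $y(\omega)$ in the same way. Let $w(\omega)$ be the total weight of its extensions. Let $W(\omega)\geqslant w(\omega)$ be the same quantity without the constraints of the site gadgets. By (5),
$$Z_G(\lambda)=\zeta\sum_\omega w(\omega)\leqslant\zeta\sum_\omega W(\omega)=Z_{\rm ref}.$$

**From weights to failures.** We use the expansion and the comparison argument of Fortuin and Kasteleyn [7, 8]. Each equation $e$ of a linear gadget contributes the factor $\eta_e+(1-\eta_e)\mathbf 1_{e\text{ holds}}$. Expanding the product of these factors gives
$$W(\omega)=\sum_X s_X(\omega)\prod_{e\in X}\eta_e\prod_{e\notin X}(1-\eta_e).$$
Here $X$ ranges over sets of *erased* equations, and $s_X(\omega)$ counts the extensions of $\omega$ that satisfy all the other equations.

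By linearity, $s_X(\omega)$ is either $0$ or $s_X(0)$. Let $\mu(X)$ be the probability distribution proportional to the terms of the sum for $W(0)$. Then
$$W(\omega)/W(0)=\mu\big(s_X(\omega)>0\big)\leqslant1.$$
In particular,
$$\zeta W(0)\leqslant Z_{\rm ref}\leqslant2^{|Y|}\zeta W(0).\tag{6}$$

Erasing one more equation at most doubles $s_X(0)$. Under $\mu$, whatever the status of the other equations, $e$ is therefore erased with probability at most $2\eta_e$. By exposing the equations one at a time, $\mu$ is stochastically dominated by independent erasures with probabilities $2\eta_e$.

Erase the constraints of the site gadgets independently with probabilities $2\eta_e$ as well. The event $s_X(\omega)>0$ is increasing in $X$. Moreover, $w(\omega)/W(\omega)$ is the product of $\eta_e$ over the site constraints violated by $\omega$. Hence
$$w(\omega)/W(0)\leqslant\Pr(\omega\text{ extends to an assignment satisfying all non-erased constraints}).$$

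Declare a cell failed if more than $t$ of its constraints are erased. These events are independent. At level $j$, each has probability at most $(14\Gamma/Q_j)^t\leqslant\theta4^{-j}$. By Lemma 6, the event in the last display implies that $y(\omega)$ survives. Averaging over the network and using Lemma 5, we obtain
$$\mathbb E[w(\omega)/W(0)]\leqslant2^{-K_1\operatorname{cost}(y(\omega))}.\tag{7}$$

**Property 2.** Let $\rho$ decode to $\bot$, and let $\omega$ disagree with $\rho$ on $s$ probes. Then $y(\omega)$ and $y(\rho)$ differ on at most $s$ sites, so $\operatorname{cost}(y(\omega))\geqslant\delta N-ds$. By (7) and the choice of $Q_0$,
$$\mathbb E\Big[\frac{w(\omega)}{W(0)}\Big]\prod_{e\text{ dummy}}P_e(\omega_e,\rho_e)\leqslant2^{-K_1(\delta N-ds)}Q_0^{-2s}\leqslant2^{-K_1\delta N}.$$
There are at most $4^{|Y|}$ pairs $(\omega,\rho)$. By (5) and (6),
$$\mathbb E[Z_\bot/Z_{\rm ref}]\leqslant2^{(2C_1-K_1\delta)N}\leqslant2^{-KN}.$$

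**Property 1.** Let $x$ be a solution. Lemmas 3, 5 and 6 give an assignment $\sigma^*$ satisfying the whole grid system, whose restriction $\omega^*$ to $Y$ has $\operatorname{dec}(y(\omega^*))=x$. Adding $\sigma^*$ to an assignment does not change which linear equations it violates. Hence $w(\omega^*)=W(\omega^*)=W(0)$.

The diagonal entries of $P_e$ are at least $1/2$. By (5) and (6),
$$Z_x\geqslant2^{-|Y|}\zeta W(0)\geqslant4^{-|Y|}Z_{\rm ref}.$$
Thus $C=\max(2C_1,1/\delta)$ suffices. ∎

### 6.2 Arbitrary Algorithms

*Proof of Theorem 2.* Apply Theorem 6 with a constant $K$ chosen below. We may assume that $N$ is large. With probability at least $0.99$, we have $Z_\bot\leqslant100\cdot2^{-KN}Z_{\rm ref}$, and we assume this from now on. If $\Phi$ has a solution, then
$$\pi_{G,\lambda}(\rho(I)\text{ decodes to }\bot)\leqslant100\cdot2^{(C-K)N}.\tag{8}$$
If $\Phi$ has no solution, every pattern decodes to $\bot$.

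**Sampling.** Take $K=C+1$. If $\Phi$ has a solution, then by (8) a sample from the oracle decodes to a solution with probability at least $\varepsilon/2$. A constant number of samples suffices.

**Occupation probabilities.** We fix the probes one at a time, as in the self-reduction of [13]. Let $x$ be the probability that the next probe $U$ is empty in the current graph. Temporarily add a ball $v$ adjacent exactly to $U$. Then $p_v=\lambda x/(1+\lambda x)$.

This function of $x$ is $\lambda$-Lipschitz, and it increases from $0$ to $\beta=\lambda/(1+\lambda)$. A correct estimate of at least $\beta/2$ therefore implies $x\geqslant\varepsilon/\lambda$. In this case we declare $U$ empty and delete it. A correct estimate below $\beta/2$ implies $1-x\geqslant\varepsilon/\lambda$. In this case we declare $U$ occupied and delete it together with its neighbours. In both cases, the conditional distribution on the remaining vertices is the hard-core model.

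If all estimates are correct, the resulting pattern has probability at least $(\varepsilon/\lambda)^{CN}$. Wrong estimates are handled as follows. A probe has $Q_0(1+Q_0^2)/\lambda$ balls. Its neighbours form the clique of a variable, whose size is at most polynomial in $N$. Hence either choice always has conditional probability at least $N^{-c_1}$, for a constant $c_1$.

To use $O(N)$ calls in total, we make this lower bound a constant by a small change in the construction. Insert between each site cell and the squares a column of $k$ linear cells that copy $y_a$, with levels $k,k-1,\dots,1$ towards the site cell, where $k$ is the largest level in the network. This adds $O(L^D2^{k/2})=O(L^d)$ to the price. The probability that some cell of a given column fails is at most $\theta$, independently for different columns.

Lemma 5 remains true after this change. Indeed, a set of $s$ failed columns allows at most $2^{\kappa s}$ values of the marked symbols, each of cost at least $\operatorname{cost}(y)-ds$. A union bound over these sets multiplies the bound of Lemma 5 by at most $(1+\theta2^{\kappa+dK})^{L^D}\leqslant2^N$, for small $\theta$. The proof of Theorem 6 absorbs this factor by taking $K_1\geqslant(K+2C_1+1)/\delta$.

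The probes now have neighbourhoods of bounded size. Either choice for a probe therefore has conditional probability at least a constant $c_2>0$, which may depend on $K$. Choose $K$ so that $2^{C-K+2}\leqslant(\varepsilon/\lambda)^C$. Take each estimate to be the median of a sufficiently large constant number of calls. By Markov's inequality, with probability at least $0.99$ the number $s$ of wrong estimates satisfies $c_2^s\geqslant2^{-N}$. The resulting pattern then has probability at least $2^{-N}(\varepsilon/\lambda)^{CN}$. This exceeds the right-hand side of (8), so the pattern decodes to a solution whenever one exists.

**Partition function.** Take $K=C+5$. The ratio $Z_G(\lambda)/Z_{\rm ref}$ is at least $2^{-CN}$ if $\Phi$ has a solution, and at most $100\cdot2^{-(C+5)N}$ otherwise. Both graphs have $n=O(\ell^d)$ vertices, so $cn^{1-1/d}\leqslant N$ for a small constant $c$. The oracle determines the ratio within a factor $4^N$, which separates the two cases. ∎

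*Proof of Corollary 1.* A 3-CNF formula with $N$ clauses is an instance of order $\lceil(3N)^{1/(d-1)}\rceil$ in which every code is the whole space. This gives items 1 and 2.

For item 3, the condition $\operatorname{dist}(x,w)\leqslant k$ on $x\in\{0,1\}^N$ has a circuit of size $O(N)$. It can therefore be expressed with $O(N)$ clauses and auxiliary variables. For $d=2$ there is a single block. We let its code be the given code on $x$, with the other variables free, and try every $k$. ∎

The order of the exponent in task 3 cannot be increased. The argument is the usual separator decomposition, analogous to the planar scheme of [11].

**Proposition 1.** *Fix $d\geqslant2$ and a rational $\lambda>0$. Given $n$ balls in $\mathbb R^d$ and $0<\epsilon<1$, one can approximate $Z_G(\lambda)$ within a factor $2^{O(\epsilon n)}$ in time $2^{O(\epsilon^{1-d})}n^{O(1)}$.*

*Proof.* By [3], any $s$ balls have a balanced separator, computable in polynomial time, that is a union of cliques $C_i$ of total weight $\sum_i\log_2(|C_i|+1)=O(s^{1-1/d})$. Let $b<1$ be the balance constant. Remove such separators recursively until all pieces have at most $r=\epsilon^{-d}$ vertices.

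The pieces of the recursion with size in $(s,s/b]$ are disjoint, so their separators have total weight $O(ns^{-1/d})$. Summing over $s=r,r/b,\dots$, the removed set $S$ has weight $O(\epsilon n)$. Hence
$$Z_{G-S}(\lambda)\leqslant Z_G(\lambda)\leqslant Z_{G-S}(\lambda)Z_{G[S]}(\lambda)\leqslant2^{O(\epsilon n)}Z_{G-S}(\lambda).$$
Recursive branching on the independent sets of the separators computes the partition function of each remaining piece in time $2^{O(r^{1-1/d})}n^{O(1)}$. ∎

### 6.3 Memory of the Glauber Dynamics

*Proof of Theorem 3.* Apply Theorem 6 with $K=C+2$ to an instance for which every $x\in\{0,1\}^N$ is a solution. Fix an outcome with $Z_\bot\leqslant2^{-KN}Z_{\rm ref}$. Choose $\ell=\Theta(n^{1/d})$ so that the graph has at most $n$ vertices, and add isolated balls to reach $n$. Let $\mathcal S_x$ be the family of independent sets whose pattern decodes to $x$, and write $\pi=\pi_{G,\lambda}$. For every solution $x$,
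$$\pi(\mathcal S_\bot)/\pi(\mathcal S_x)\leqslant4^{-N}.$$

Take $c<1/C$. A step changing at most $cN$ vertices changes at most $cN$ probes. By Theorem 6, the chain can therefore leave $\mathcal S_x$ only by entering $\mathcal S_\bot$.

Start the chain from $\pi$ conditioned on $\mathcal S_x$. By stationarity, its law at every time is pointwise at most $\pi/\pi(\mathcal S_x)$. It thus visits $\mathcal S_\bot$ within $2^N$ steps with probability at most $2^N4^{-N}=2^{-N}$. Some initial state in $\mathcal S_x$ does at least as well as this average. ∎

## 7 Conclusion

At every fixed rational fugacity, the hard-core model on $n$ unit balls can encode satisfiability instances with $\Theta(n^{1-1/d})$ variables, and very weak approximations suffice to solve them. A sampler with a smaller order of exponent than the Glauber dynamics would therefore give the same saving for Coded-SAT$_d$. Three questions remain open.

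- Do Theorems 2 and 3 hold for irrational $\lambda$? Rationality is used only in Lemma 7.
- Do they hold for unit ball graphs of bounded degree? Our cliques have bounded average size, but those in the frames grow with the level.
- Is there a reduction of linear size from the exact maximum independent set problem on unit ball graphs to approximate sampling on the same class?
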